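# Sharp Error Bounds for $k$-way Co-occurrence Probabilities in the Random Walk Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The random walk model of text predicts the probability of $k$ consecutive words from the length of the sum of their embeddings. For $n$ words, dimension $d$ and step size $\epsilon_2/\sqrt d$, the known error of this prediction on the log scale is $\widetilde O(k/\sqrt n)+\widetilde O(1/d)+O(k^2\epsilon_2)$. We determine the true worst-case order of the error under the Gaussian prior of the model, with $k$ allowed to grow. Once the squared length is replaced by a log-Bessel function of the length, the error is
$$O\big(k\rho/\sqrt n+k\epsilon_2\min(\rho,\rho^2)\big),\qquad \rho=k\sqrt{(\log n)/d},$$
simultaneously for all tuples of $k\le 1/\epsilon_2$ distinct words, up to $k$ of order $\sqrt{d\log n}$. For fixed $k$, this divides the first of the known terms by $\sqrt{d/\log n}$, removes the second, and divides the third by $d/\log n$. We prove that both remaining terms and the limit $\sqrt{d\log n}$ are optimal up to constants.

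## 1 Introduction

A group of words is often represented by the sum of its word embeddings. The random walk model of Arora et al. (2016) offers a justification: nearby words are emitted under almost the same latent discourse vector, so their embeddings add in the exponent. Bollegala, Yoshida and Kawarabayashi (2018) developed this into the formula
$$\log p(w_1,\dots,w_k)=\frac{\|\sum_i w_i\|^2}{2d}-k\log Z\pm\big(O(k\epsilon_z)+\widetilde O(1/d)+O(k^2\epsilon_2)\big).\tag{1}$$
Here $\epsilon_z=\widetilde O(1/\sqrt n)$ bounds the relative fluctuation of the partition function around a constant $Z$.

Two examples show that such a formula has limits. The phrases *dog bites man* and *man bites dog* have the same sum, so any effect of word order must be absorbed by the error. Next, if one word is repeated $k$ times, the main term of (1) grows like $k^2$ and eventually predicts a probability above one. We therefore ask *how accurately, and for how many words, the sum determines the probability*.

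There are two obstacles. First, the transition kernel of the walk is arbitrary, so $p$ cannot be computed explicitly. Second, a long tuple is typically emitted from a very small part of the sphere, on which a statement about most discourse vectors gives no information. Both must be handled for $n^k$ tuples at once.

Our contributions are as follows.

- We prove a $k$-way formula that improves all three error terms of (1) and has constants independent of $k$ (§3, Theorem 1).
- We show that for distinct words and a slow enough walk, the quadratic expression in (1) has an error of exact order $k^2/d$. It therefore loses accuracy at $k\asymp\sqrt d$ (§3, Corollary 1).
- We prove matching lower bounds for our error and for the admissible window length (§4, Theorem 2). The lower bound involving $\epsilon_2$ applies to every formula that ignores word order.

## 2 Related Work

Arora et al. (2016) introduced the model, proved concentration of its partition function, and obtained (1) for $k\le2$. The extension to general $k$ by Bollegala et al. (2018) is the closest earlier result. We keep their division of the error into a partition term, a spherical integral and a drift term. Both papers bound the partition and drift terms pointwise before integrating. Our gains come from cancellation inside the integral.

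Later work has carried the analysis to other models. Arora et al. (2018) use a Gaussian discourse vector to study polysemy, Frandsen and Ge (2019) add a composition tensor for syntactically related words, and Bollegala et al. (2021) treat knowledge graphs. Hashimoto et al. (2016) instead derive log co-occurrences from a walk on the words themselves. We know of no earlier work that determines how the error in (1) depends on $k$.

The Bessel function that we use is the normaliser of the von Mises–Fisher distribution, which Vargas et al. (2019) employ as a likelihood for groups of word vectors. Lemma 4 adapts the idea of combining a dimension-free Harnack inequality with concentration of measure, due to Wang (1997). The failure of the formula for long windows resembles condensation in the random energy model (Derrida, 1981).

## 3 The Joint Probability of $k$ Words

We identify each of the $n$ words in the vocabulary $\mathcal V$ with its embedding in $\mathbb R^d$. Following Arora et al. (2016), we take $v=\sigma_vg_v$. The $g_v\sim\mathcal N(0,I_d)$ are independent, and the scalars $\sigma_v\in[0,\kappa]$ are independent of them, where $\kappa\ge1$ is a constant.

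A walk $c_1,c_2,\dots$ is *admissible* if it is independent of the embeddings, each $c_i$ is uniform on the unit sphere, and $\|c_{i+1}-c_i\|\le\epsilon_2/\sqrt d$. Given the embeddings,
$$p(w_1,\dots,w_k)=\mathbf E\prod_{i=1}^k\frac{e^{\langle w_i,c_i\rangle}}{Z_{c_i}},\qquad Z_c=\sum_{v\in\mathcal V}e^{\langle v,c\rangle}.$$
Here $\mathbf E$ averages over the walk, and $\mathbf E_c$ will average over one uniform unit vector. Put
$$\psi(x)=\log\mathbf E_ce^{\langle x,c\rangle},\qquad Z=\mathbf E_cZ_c=\sum_{v\in\mathcal V}e^{\psi(v)}.$$

Throughout, we fix $\gamma\in(0,1/2]$ and assume that $n$ is sufficiently large and
$$\log n\le d\le n^{1-\gamma}.$$
The letters $C$ and $\eta$ denote positive constants that may change between occurrences. All constants depend only on $\kappa$ and $\gamma$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in the other parameters.

We first record some classical properties of $\psi$.

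**Lemma 1 (The spherical integral).** *We have*
$$e^{\psi(x)}=\Gamma(d/2)\,(2/\|x\|)^{d/2-1}I_{d/2-1}(\|x\|).$$
*Write $\psi(x)=h(\|x\|^2)$. For $y\ge0$,*
$$0\le\frac1{2d}-h'(y)\le\frac y{2d^3},\qquad-\frac1{2d^3}\le h''(y)\le0,\qquad0\le\frac y{2d}-h(y)\le\frac{y^2}{4d^3}.$$
*The last upper bound is asymptotically an equality when $y=o(d^2)$. Moreover, $\psi\ge0$, $h'\geq 0$ and $\nabla^2\psi\preceq I/d$.*

*Proof.* The first identity is Poisson's integral for the modified Bessel function. Let $j_l$ be the positive zeros of $J_{d/2-1}$. The product formula gives $h(y)=\sum_l\log(1+y/j_l^2)$, and
$$j_l>\frac d2-1,\qquad\sum_lj_l^{-2}=\frac1{2d},\qquad\sum_lj_l^{-4}=\frac1{2d^2(d+2)}$$
(Watson, 1944, Chapter XV). The claims about $h$ follow term by term. Finally, $\nabla^2\psi=2h'I+4h''xx^\top\preceq I/d$. ∎

For a tuple $w=(w_1,\dots,w_k)$, let $m$ be the largest number of times that one word occurs in it. Thus $m=1$ for distinct words. Define
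$$s=\sum_{i=1}^kw_i,\qquad\rho=k\sqrt{\frac{m\log n}d},\qquad\operatorname{Err}(w)=\log p(w)-\psi(s)+k\log Z.$$

**Theorem 1.** *Let $\delta\in[1/n,1/2]$, $b=\log(6/\delta)$ and $\eta_0=\gamma/(128\kappa^2)$. Fix any admissible walk. With probability at least $1-\delta$ over the embeddings, the following holds for all $k$ and all $w\in\mathcal V^k$ such that*
$$k\epsilon_2\le1,\qquad m+\rho\le\eta_0\log n.\tag{2}$$
*We have*
$$\log p(w_1,\dots,w_k)=\psi\Big(\sum_{i=1}^kw_i\Big)-k\log Z\pm C(\epsilon_P+\epsilon_D),\tag{3}$$
*where*
$$\epsilon_P=k\rho\sqrt{b/n},\qquad\epsilon_D=k\epsilon_2\min(\rho,\rho^2).$$

For distinct words and constant $\delta$, the terms compare as follows.

| Source of error | Bound (1) | Theorem 1 |
|---|---|---|
| Partition function | $\widetilde O(k/\sqrt n)$ | $(k/\sqrt n)\cdot k\sqrt{(\log n)/d}$ |
| Spherical integral | $\widetilde O(1/d)$ | none |
| Drift of the walk | $k^2\epsilon_2$ | $k^2\epsilon_2\cdot\min\{\sqrt{(\log n)/d},\ k(\log n)/d\}$ |

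For example, take $\epsilon_2=d^{-1/2}$. The error in (1) tends to zero only for $k=o(d^{1/4})$, whereas ours does so for $k=o(d^{1/2}/\log^{1/4}n)$.

The condition $k\epsilon_2\le1$ excludes only cases where the error in (1) exceeds $k$, which is the order of its quadratic term for distinct words. We do use the prior in full, while the earlier proofs use it only through concentration of $Z_c$ and a bound on the norms.

**Corollary 1.** *Let $d\ge\log^4n$. With probability at least $1-\delta-o(1)$, all tuples of distinct words that satisfy (2) obey*
$$\log p(w)=\frac{\|s\|^2}{2d}-k\log Z\pm C\,\frac{k^2}d\,(1+k\epsilon_2\log n).$$
*If also $\sigma_v\equiv1$ and $k\epsilon_2\log n=o(1)$, then for any such tuple fixed in advance the error equals $-(1+o(1))k^2/(4d)$, with probability at least $1-\delta-o(1)$.*

*Proof.* If $k=O(\sqrt{d\log n})$, then $k\log n=o(d)$. Gaussian concentration and a union bound show that, with probability $1-o(1)$, all tuples of distinct words of such lengths satisfy
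$$\|s\|\le\kappa\sqrt k\big(\sqrt d+\sqrt{8k\log n}\big)\le2\kappa\sqrt{kd}.\tag{4}$$
Now use Lemma 1, together with $\epsilon_P=o(k^2/d)$ and $\epsilon_D\le k^3\epsilon_2(\log n)/d$. For the second claim, $\|s\|^2=(1+o(1))kd$ with probability $1-o(1)$. ∎

In particular, the term $\widetilde O(1/d)$ in (1) must hide a factor of at least $k^2$, up to logarithms.

Theorem 1 rests on a change of measure. For a function $f$ of the walk and $x\in\mathbb R^d$, let
$$\nu_x(f)=\mathbf E\big[f\,e^{\langle x,c_1\rangle-\psi(x)}\big].$$
By Lemma 1, under $\nu_x$ the vector $c_1$ has mean $\nabla\psi(x)=2h'(\|x\|^2)x$ and covariance at most $I/d$, and
$$\nu_x\big(e^{\langle u,c_1-\nabla\psi(x)\rangle}\big)\le e^{\|u\|^2/(2d)}\qquad(u\in\mathbb R^d).\tag{5}$$
Set
$$U=\sum_i\langle w_i,c_i-c_1\rangle,\qquad P=-\sum_i\log\frac{Z_{c_i}}Z,\qquad T=-\sum_i\nu_s\Big(\frac{Z_{c_i}}Z-1\Big).$$
Then $\operatorname{Err}(w)=\log\nu_s(e^{U+P})$ exactly. Jensen's inequality, $\log y\le y-1$ and Cauchy–Schwarz give
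$$\nu_s(U)+T\le\operatorname{Err}(w)\le\tfrac12\log\nu_s(e^{2U})+\tfrac12\log\nu_s(e^{2P}).\tag{6}$$
The next two lemmas control both sides of (6). They are proved in the Appendix, where the proof of Theorem 1 is completed.

**Lemma 2 (Drift).** *With probability $1-O(n^{-3})$, all tuples with $m\le\log n$ and $k\epsilon_2\le1$ satisfy $|\nu_s(U)|\le C\epsilon_D$ and $\log\nu_s(e^{2U})\le C\epsilon_D$.*

**Lemma 3 (Partition function).** *Let $L=n^{\gamma/4}$. With probability $1-\delta/2-O(n^{-3})$, we have $n\le Z\le Cn$, every word satisfies $\|v\|\le4\kappa\sqrt d$, and the following hold.*

*(i) Every tuple with $\rho\le\log^2n$ satisfies $\log\nu_s(e^{2P})\le C\epsilon_P$.*

*(ii) Every tuple obeying (2) satisfies $\max_v|\langle v,s\rangle|/d\le\frac12\log L$, and*
$$|T|\le C\epsilon_P,\qquad\tfrac12\log\nu_s(e^{2P})\le T+o(k\rho/\sqrt n).$$

## 4 Optimality of the Error and of the Window Length

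We now show that Theorem 1 cannot be improved beyond constants. The *constant walk* is $c_1=c_2=\cdots$, which is admissible for every $\epsilon_2$.

**Theorem 2.** *Let $\sigma_v\equiv1$ and $d\ge\log^4n$. In (a) and (b), let $k\ge2$ satisfy (2) with $m=1$. Each conclusion below holds with probability at least $0.9$.*

*(a) For the constant walk, there are two tuples $w,w'$ of $k$ distinct words with*
$$\operatorname{Err}(w)-\operatorname{Err}(w')\ge\eta k\rho/\sqrt n.$$

*(b) For a suitable admissible walk, there is a tuple of $k$ distinct words with*
$$\log p(w_1,\dots,w_k)-\log p(w_k,\dots,w_1)\ge\eta\epsilon_D-Ck\rho/\sqrt n.$$

*(c) For the constant walk and a suitable constant $K_0$, some tuple of $\lceil K_0\sqrt{d\log n}\rceil$ distinct words has $\operatorname{Err}(w)\le-\eta\log^2n$. So does one word repeated $\lceil K_0\log n\rceil$ times.*

Taking the better of (a) and (b) gives a worst-case error of at least $\eta(k\rho/\sqrt n+\epsilon_D)$, whichever constant is used for $Z$. This matches (3) for constant $\delta$. In the two cases of (c), an extension of (3) would give an error of $o(1)$. Hence the restrictions on $\rho$ and on $m$ in (2) both have the right order.

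*Proof.* We apply Lemma 3 with $\delta=1/20$, and we assume (4) for tuples of distinct words. Every further event used below has probability $1-o(1)$. All the tuples considered have $\|s\|=o(d)$, so $\nabla\psi(s)=(1-o(1))s/d$.

Put $\ell=\frac12\sqrt{\gamma\log n}$ and $n_0=\lceil kn^{\gamma/2}\rceil=o(n)$. A standard Gaussian exceeds $\ell$ with probability $n^{-\gamma/8-o(1)}$. A planar standard Gaussian lies in a given unit disc, centred within $\sqrt2\ell$ of the origin, with probability at least $n^{-\gamma/4-o(1)}$. For either property, $n_0$ independent words include $k$ that have it, with probability $1-o(1)$.

**(a)** Here $U=0$, so (6) and Lemma 3 give $\operatorname{Err}(w)=T+o(k\rho/\sqrt n)$. Define
$$M=\sum_ve^{\psi(v)}v,\qquad y_v=\frac{\langle s,v\rangle}d,\qquad R_v=e^{\psi(s+v)-\psi(s)}-e^{\psi(v)}(1+y_v).$$
Then
$$T=-\frac kZ\Big(\frac{\langle s,M\rangle}d+\sum_vR_v\Big).\tag{7}$$

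We first show that $\sum_vR_v=o(\rho\sqrt n)$ for all tuples of $k$ distinct words. When $\|v\|\le4\sqrt d$, Lemma 1 and (4) give
$$\psi(s+v)-\psi(s)-\psi(v)=y_v+O\big((k/d)(1+|y_v|)\big),$$
and hence $|R_v|\le C(k/d+y_v^2)e^{2|y_v|}$.

Condition on the embeddings in the tuple. For the other words, the $R_v$ are independent, and $y_v$ is a centred Gaussian of variance at most $4k/d$. By rotation invariance, $R_v$ has mean zero given $\|v\|$. Let $R'_v=R_v$ if $\|v\|\le4\sqrt d$ and $|y_v|\le\frac12\log L$, and let $R'_v=0$ otherwise. Then $|R'_v|\le CL\log^2n$, and its second moment is $O(k^2/d^2)$. Its mean is $O(1/n)$ by Cauchy–Schwarz, because $\Pr[|y_v|>\frac12\log L]\le n^{-2}$.

Apply Bernstein's inequality, and bound the $k$ words of the tuple individually. With probability $1-2n^{-4k}$,
$$\Big|\sum_vR'_v\Big|\le C\Big(\frac kd\sqrt{nk\log n}+kL\log^3n\Big)=o(\rho\sqrt n).$$
The last step uses $k=o(d)$ and $\rho\sqrt n\ge kn^{\gamma/2}$. A union bound covers all tuples, and $R'_v=R_v$ on the event of Lemma 3.

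Now write $M=M_0+M_1$, where $M_0$ is the contribution of the first $n_0$ words. Given the norms of the embeddings, $\|M_j\|^2$ has mean $A_j=\sum e^{2\psi(v)}\|v\|^2$, summed over the corresponding words, and variance at most $2A_j^2/d$. Chebyshev's inequality gives $\|M_1\|\ge\frac12\sqrt{nd}$ and $\|M_0\|\le C\sqrt{n_0d}$. By (4),
$$|\langle s,M_0\rangle|/d\le Ckn^{\gamma/4}=o(\rho\sqrt n).$$

The first $n_0$ words are independent of $M_1$. They therefore include $k$ words with projection at least $\ell$ on $M_1/\|M_1\|$, and $k$ words with projection at most $-\ell$. For these two tuples, the values of $\langle s,M_1\rangle/d$ have opposite signs and magnitude at least $\eta\rho\sqrt n$. Equation (7) proves (a).

**(b)** Identify the first two coordinates of $\sqrt d\,c$ with a number $x\in\mathbb C$. Let $R=R_0(1+\rho)$ for a large constant $R_0$, and let $\omega=\epsilon_2/R$. One step of the walk multiplies $x$ by $e^{\mathrm i\omega}$ if $|x|\le R$, and otherwise does nothing. This preserves the uniform distribution and moves $c$ by at most $\epsilon_2/\sqrt d$, so the walk is admissible. Note that $k\omega\le1/R_0$.

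Let $\tau_j=j-(k+1)/2$. Choose distinct words $w_j$ whose first two coordinates $z_j\in\mathbb C$ lie within distance $1$ of $\ell(1+\mathrm i\operatorname{sgn}\tau_j)$. Then
$$S:=\sum_jz_j=k\ell+O(k),\qquad\sum_j\tau_jz_j=\mathrm i\ell\lfloor k^2/4\rfloor+O(k^2).$$
Let $U_+$ and $U_-$ be the values of $U$ for this tuple and for its reversal. With $x$ taken from $c_1$,
$$U_\pm=\mathbf 1_{|x|\le R}\frac{\langle\Delta_\pm,x\rangle}{\sqrt d},\qquad\Delta_\pm=\sum_j\big(e^{-\mathrm i\omega((k-1)/2\pm\tau_j)}-1\big)z_j.$$
Expanding the exponential gives $|\Delta_\pm|\le Ck^2\omega\ell$ and
$$\langle\Delta_\pm,S\rangle=\pm\omega\operatorname{Im}\Big(\bar S\sum_j\tau_jz_j\Big)+O(k^4\omega^2\ell^2).$$
Since $\lfloor k^2/4\rfloor\ge k^2/5$, a large enough $R_0$ ensures that
$$\pm\langle\Delta_\pm,S\rangle\ge\omega k^3\ell^2/8,\qquad|S+2\Delta_-|\le|S|.\tag{8}$$

The average of $e^{\langle\zeta,x\rangle}$ over a circle centred at the origin increases with $|\zeta|$. Conditioning on $|x|$ and on the remaining coordinates of $c_1$, we obtain $\nu_s(e^{2U_-})\le1$ from (8). By (6), the reversed tuple has error at most $Ck\rho/\sqrt n$.

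For the original tuple, let $x_1$ be the component of $x$ along $S$, and put $\xi=|S|/\sqrt d\le\rho$. Then $\nu_s(x_1)=(1-o(1))\xi$. Pairing $x_1$ with $-x_1$ gives
$$\nu_s(x_1\mathbf 1_{|x|>R})=\nu_s\big(x_1\tanh(\xi x_1)\mathbf 1_{|x|>R}\big)\le\xi\,\nu_s(|x|^2\mathbf 1_{|x|>R})\le\xi/4.$$
The last inequality holds for large $R_0$, because $|\nu_s(x)|\le R/2$ and, by (5), both coordinates of $x-\nu_s(x)$ are subgaussian with variance parameter $1$.

Thus $\nu_s(x_1\mathbf 1_{|x|\le R})\ge\xi/2$. The component of $x\mathbf 1_{|x|\le R}$ orthogonal to $S$ has mean zero by symmetry. Consequently
$$\nu_s(U_+)\ge\frac{\langle\Delta_+,S\rangle}{2d}\ge\frac{\omega k^3\ell^2}{16d}=\frac\gamma{64R_0}\cdot\frac{k\epsilon_2\rho^2}{1+\rho}\ge\eta\epsilon_D.$$
By (6), this tuple has error at least $\eta\epsilon_D-Ck\rho/\sqrt n$. The two tuples have the same sum, so (b) follows.

**(c)** Fix a word $w_1$. We may assume $\sqrt d/2\le\|w_1\|\le2\sqrt d$. In the first case, choose $k-1$ other words with projection at least $\ell$ on $w_1/\|w_1\|$. In the second case, repeat $w_1$. For large $K_0$, both choices give $\langle w_1,\nabla\psi(s)\rangle\ge3\log n$.

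By (5), the event $\langle w_1,c_1\rangle<2\log n$ has $\nu_s$-probability at most $e^{-(\log^2n)/8}$. Outside this event, $Z_{c_1}\ge n^2$, so $e^P\le(C/n)^k$. Hence
$$\nu_s(e^P)\le(C/n)^k+e^{-(\log^2n)/16}\,\nu_s(e^{2P})^{1/2}.$$
In both cases $k\ge\log n$, $\rho\le\log^2n$ and $\epsilon_P=o(1)$. Lemma 3(i) gives $\nu_s(e^{2P})\le2$, which proves (c). ∎

## 5 Conclusion

Under the Gaussian prior and for $k\epsilon_2\le1$, we found the worst-case error of predicting the probability of $k$ distinct words from the sum of their embeddings. The quadratic formula loses accuracy at $k\asymp\sqrt d$. Its Bessel form continues to $k\asymp\sqrt{d\log n}$, where a single word can dominate the partition function. Within that range, the effect of word order is at most of order $\epsilon_P+\epsilon_D$, and a rotating walk attains the drift term. These results are asymptotic statements about the model. We have not optimised the constants or tested the rates on corpora.

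## Appendix

We prove Lemmas 2 and 3 and then Theorem 1. We condition on the scalars $\sigma_v$ throughout.

### A.1 Preliminaries

We use the following standard facts. The first three concern a standard Gaussian vector $g$.

- **Concentration.** A $1$-Lipschitz function of $g$ exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.
- **Poincaré inequality.** $\operatorname{Var}F(g)\le\mathbf E_g\|\nabla F(g)\|^2$.
- **Maurey's inequality.** $\Pr[g\in A]\Pr[\operatorname{dist}(g,A)\ge y]\le e^{-y^2/4}$ (Maurey, 1991).
- **Bernstein's inequality.** A sum of independent centred variables, bounded by $L$ and of total variance $V$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2Ly/3))$.

See Boucheron et al. (2013) for the first, second and fourth. Also, for any probability measure $\nu$ and $0<\beta\le1/2$,
$$|\nu(e^X)-1-\nu(X)|\le8\beta^2\,\nu(e^{|X|/\beta}),\tag{9}$$
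because $|e^X-1-X|\le X^2e^{|X|}\le8\beta^2e^{|X|/\beta}$.

Fix a tuple and put $t=k\log n$. Each estimate for this tuple will fail with probability $O(ke^{-4t})$. Since $\sum_kn^kke^{-4t}=O(n^{-3})$, the estimates will then hold for all tuples together.

Index the different words of the tuple by $j=1,\dots,r$. Word $j$ has embedding $\sigma_jg_j$ and occupies a set $I_j$ of positions. Put
$$\alpha_j=|I_j|\sigma_j,\qquad a^2=\sum_j\alpha_j^2,\qquad G=(g_1,\dots,g_r)\in\mathbb R^{rd}.$$
Then $s=\sum_j\alpha_jg_j\sim\mathcal N(0,a^2I_d)$, and
$$a^2\le\kappa^2mk,\qquad a^2t/d\le\kappa^2\rho^2.\tag{10}$$
By rotation invariance, $\mathbf E_Ge^{\langle s,c\rangle-\psi(s)}=1$ for every unit vector $c$. For a function $f$ of the walk that does not depend on $G$, this gives
$$\mathbf E_G\,\nu_s(f)=\mathbf Ef.\tag{11}$$
The next lemma upgrades (11) to a bound that survives the union over tuples. Its factor tends to $1$ as $\rho\to0$, which is what preserves cancellation.

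**Lemma 4.** *Let $f$ be a bounded positive function of the walk that does not depend on $G$. With probability at least $1-e^{-4t}$ over $G$,*
$$\nu_s(f)\le e^{C\rho^2}(\mathbf Ef^2)^{1/2}.$$

*Proof.* For $x,x'\in\mathbb R^d$, Lemma 1 gives
$$\nu_{x'}\big((d\nu_x/d\nu_{x'})^2\big)=e^{\psi(2x-x')+\psi(x')-2\psi(x)}\le e^{\|x-x'\|^2/d}.$$
By Cauchy–Schwarz,
$$\nu_x(f)\le\nu_{x'}(f^2)^{1/2}\,e^{\|x-x'\|^2/(2d)}.\tag{12}$$
Write $s=ag$ with $g$ standard Gaussian, and let $A=\{g':\nu_{ag'}(f^2)\le e^{\rho^2}\mathbf Ef^2\}$. By (11) and Markov's inequality,
$$\Pr[g\in A]\ge1-e^{-\rho^2}\ge1/(2d)\ge e^{-t}.$$
By Maurey's inequality, with probability at least $1-e^{-4t}$ there is $g'\in A$ with $\|g-g'\|^2\le20t$. Apply (12) with $x=ag$ and $x'=ag'$, and use (10). ∎

### A.2 Proof of Lemma 2

Put $\theta=k\epsilon_2\le1$. We may assume $\theta>0$ and $a>0$, since otherwise $U=0$. Let
$$B=\kappa\theta\sqrt{mk/d},\qquad\beta=B\sqrt t=\kappa\theta\rho,\qquad U_i=\langle s,c_i-c_1\rangle.$$

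*Step 1: exponential moments.* Each $X\in\{U,U_1,\dots,U_k\}$ has the form $\langle G,D\rangle$, where $D=(D_1,\dots,D_r)$ depends only on the walk. For $U$ we take $D_j=\sigma_j\sum_{i\in I_j}(c_i-c_1)$, and for $U_i$ we take $D_j=\alpha_j(c_i-c_1)$.

Let $H=(\alpha_1c_1,\dots,\alpha_rc_1)$, so that $\langle s,c_1\rangle=\langle G,H\rangle$. Since $\|c_i-c_1\|\le\theta/\sqrt d$ and $\langle c_1,c_i-c_1\rangle=-\frac12\|c_i-c_1\|^2$, in every case
$$\|H\|=a,\qquad\|D\|\le B,\qquad|\langle H,D\rangle|\le B^2.$$
Take $\lambda=\pm t/\beta=\pm\sqrt t/B$. Using $\psi\ge0$ and integrating over $G$ first,
$$\mathbf E_G\,\nu_s(e^{\lambda X})\le\mathbf E\,e^{\|H+\lambda D\|^2/2}\le e^{a^2/2+B\sqrt t+t/2}\le e^{Ct}.$$
The last step uses $m\le\log n$, which gives $a^2\le\kappa^2t$ and $B\le\kappa\sqrt{t/d}$.

By Markov's inequality, except with probability $O(ke^{-4t})$, all these $X$ satisfy $\nu_s(e^{t|X|/\beta})\le e^{Ct}$. Since $t\ge1$ and $t/\beta\ge\sqrt d/\kappa\ge2$, Jensen's inequality yields
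$$\nu_s(e^{|X|/\beta})\le C,\qquad\nu_s(e^{2|X|})\le e^{C\beta}.\tag{13}$$
If $\rho\ge1/(4\kappa)$, then $\beta\le C\epsilon_D$ and (13) proves the lemma. From now on assume $\rho<1/(4\kappa)$, so that $\beta\le1/4$.

*Step 2: the component along the sum.* Since $c_i$ is uniform,
$$\nu_s(e^{U_i})=e^{-\psi(s)}\,\mathbf Ee^{\langle s,c_i\rangle}=1.$$
By (9) and (13), $|\nu_s(U_i)|\le C\beta^2$.

Let $G^\perp$ have blocks $g_j-\alpha_js/a^2$. It is an orthogonal projection of $G$ and is independent of $s$. With $D$ now denoting the vector that belongs to $U$,
$$U=\sum_{i=1}^k\pi_iU_i+\langle G^\perp,D\rangle,\qquad\pi_i=\frac{\sigma_j\alpha_j}{a^2}\quad(i\in I_j).$$
The $\pi_i$ are nonnegative and sum to $1$. Writing $F(x)=\nu_x(D)\in\mathbb R^{rd}$, we obtain
$$\nu_s(U)=\langle G^\perp,F(s)\rangle+O(\beta^2).\tag{14}$$

*Step 3: the orthogonal component.* For each scalar coordinate $f$ of $D$, the gradient of $x\mapsto\nu_x(f)$ is $\operatorname{Cov}_{\nu_x}(f,c_1)$. Its squared norm is at most $\nu_x(f^2)/d$, because $c_1$ has covariance at most $I/d$. Summing over the coordinates, the Jacobian of $F$ has Frobenius norm at most $B/\sqrt d$ everywhere.

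By (11), $\mathbf E_GF(s)=\mathbf ED=0$. The Poincaré inequality gives $\mathbf E_G\|F(s)\|^2\le a^2B^2/d$. Gaussian concentration and (10) then show that, except with probability $e^{-4t}$,
$$\|F(s)\|\le\frac{aB}{\sqrt d}\big(1+\sqrt{8t}\big)\le CB\rho.$$
Given $s$, the variable $\langle G^\perp,F(s)\rangle$ is a centred Gaussian of variance at most $\|F(s)\|^2$. Except with a further probability $2e^{-4t}$, its magnitude is at most $C\sqrt t\,B\rho=C\beta\rho$.

Now (14) gives $|\nu_s(U)|\le C(\beta\rho+\beta^2)\le C\theta\rho^2$. Applying (9) to $2U$ gives $\log\nu_s(e^{2U})\le2\nu_s(U)+C\beta^2\le C\theta\rho^2$. ∎

### A.3 Proof of Lemma 3

*Step 1: properties of the whole vocabulary.* By Gaussian concentration and $d\ge\log n$, with probability $1-O(n^{-3})$ every word has $\|v\|\le4\kappa\sqrt d$, and the mean embedding has norm at most $4\kappa\sqrt{d/n}\le1$. Lemma 1 then gives $n\le Z\le Cn$, and Jensen's inequality gives $Z_c\ge n/e$ for every unit vector $c$. Thus $Z_c/Z\ge\eta_1$ for a constant $\eta_1\in(0,1/2)$.

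Define
$$f_v(c)=\min(e^{\langle v,c\rangle},L),\qquad Y(c)=\frac1{\sqrt n}\sum_v\big(f_v(c)-\mathbf E_cf_v\big),\qquad\varphi(y)=\min\Big(y^2,\frac{|y|\sqrt n}L\Big).$$
For fixed $c$, the summands are independent, bounded by $L$, and of variance at most $C$. They are centred by rotation invariance. Bernstein's inequality gives $\Pr[|Y(c)|>y]\le2e^{-8\eta_2\varphi(y)}$ for a constant $\eta_2\in(0,1)$. Hence $e^{4\eta_2\varphi(Y(c))}$ has expectation at most $3$ over the embeddings.

By Fubini's theorem and Markov's inequality, $\mathbf E_ce^{4\eta_2\varphi(Y)}\le6/\delta=e^b$ with probability at least $1-\delta/2$. In that case Jensen's inequality gives
$$\mathbf E_c\,e^{4\eta_2\varphi(Y)/b}\le e.\tag{15}$$

*Step 2: removing the words of the tuple.* Fix a tuple with $\rho\le\log^2n$, so that $k\le\sqrt d\log^2n$. Define $Y'$ like $Y$, but omit the words of the tuple from the sum. Then $Y'$ does not depend on $G$, $\mathbf E_cY'=0$, and $|Y-Y'|\le kL/\sqrt n\le1$. Since $\varphi(|y|+1)\le4\varphi(y)+4$, inequality (15) implies
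$$\mathbf E_c\,e^{\eta_2\varphi(Y')/b}\le e^5.\tag{16}$$
The event (16) depends only on the words outside the tuple. When applying Lemma 4, we condition on those words and assume only (16).

For $|\lambda|\le\eta_2\sqrt n/(Lb)$ we have $|\lambda y|\le\eta_2\varphi(y)/b+b\lambda^2/(4\eta_2)$. Therefore $\mathbf E_ce^{|\lambda Y'|}\le e^{5+Cb\lambda^2}$. It follows that, in the same range of $\lambda$,
$$\mathbf E_c\,e^{\lambda Y'}\le e^{Cb\lambda^2}.\tag{17}$$
This is immediate when $|\lambda|\sqrt b\ge1/2$. Otherwise it follows from (9) with $\beta=|\lambda|\sqrt b$, because $\mathbf E_cY'=0$.

*Step 3: passing to $\nu_s$.* Let $\bar Y=\frac1k\sum_iY'(c_i)$ and $\bar\varphi=\frac1k\sum_i\varphi(Y'(c_i))$. Each $c_i$ is uniform, so by convexity (16) holds for $\bar\varphi$ and (17) holds for $\bar Y$.

Put $\lambda_0=\rho/\sqrt b$, and note that $2\lambda_0$ lies in the range of (17). Apply Lemma 4 to $e^{\lambda_0\bar Y}$, $e^{-\lambda_0\bar Y}$ and $e^{\eta_2\bar\varphi/(2b)}$. Except with probability $3e^{-4t}$,
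$$\nu_s(e^{\pm\lambda_0\bar Y})\le e^{C\rho^2},\qquad\nu_s(e^{\eta_2\bar\varphi/(2b)})\le e^{C(1+\rho^2)}.$$
With $K=2b(1+\rho^2)/\eta_2=O(\log^5n)$, Jensen's inequality gives
$$|\nu_s(\bar Y)|\le C\rho\sqrt b,\qquad\nu_s(e^{\bar\varphi/K})\le C.\tag{18}$$
In particular, $T'=-k\sqrt n\,\nu_s(\bar Y)/Z$ satisfies $|T'|\le C\epsilon_P$.

*Step 4: proof of (i).* Let $W(c)=\sum_v(e^{\langle v,c\rangle}-L)_+$ be the part of $Z_c$ removed by truncation. Put $q=2+8/\gamma$, so that $L^{1-q/2}=1/n$. Since $(e^y-L)_+\le L^{1-q}e^{qy}$, Lemma 1 gives $\mathbf E_cW\le C$. Hence, uniformly in $c$,
$$Z_c-Z=\sqrt n\,Y'(c)+W(c)+O(kL).\tag{19}$$
With $x=\sqrt n\,Y'(c)/Z$, it follows that $Z_c/Z\ge\max(\eta_1,\,1+x-CkL/n)$.

The function $x\mapsto-\log\max(\eta_1,1+x)$ is $1/\eta_1$-Lipschitz and is at most $-x+C\min(x^2,|x|)$. Also $\min(x^2,|x|)\le(L/n)\varphi(Y'(c))$. Summing over the positions gives
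$$2P\le Q+\frac{Ck^2L}n,\qquad Q=-\frac{2k\sqrt n}Z\,\bar Y+\frac{CkL}n\,\bar\varphi.$$
Since $|y|\le1+\varphi(y)$, we have $|Q|\le Ck(1+\bar\varphi)/\sqrt n$. By (18), we can apply (9) to $Q$ with $\beta=CkK/\sqrt n=o(1)$. Together with $\nu_s(\bar\varphi)\le CK$, this yields
$$\tfrac12\log\nu_s(e^{2P})\le T'+O(k^2LK^2/n)=T'+o(k\rho/\sqrt n).\tag{20}$$
The last step uses $k\le\rho\sqrt d$ and $L\sqrt{d/n}\le n^{-\gamma/4}$. This proves (i).

*Step 5: proof of (ii).* Suppose that (2) holds. For any word $v$, write $s=m_vv+s'$, where $m_v\le m$ is its multiplicity in the tuple. The vector $s'$ is a spherical Gaussian independent of $v$, with coordinate variance at most $a^2$. Except with probability $2ne^{-5t}\le2e^{-4t}$, every word satisfies $|\langle v,s'\rangle|\le\|v\|a\sqrt{10t}$. By Step 1, (10) and the choice of $\eta_0$,
$$\frac{|\langle v,s\rangle|}d\le16\kappa^2(m+\rho)\le\tfrac12\log L.$$
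We also have $|\langle v,c_i-c_1\rangle|\le4\kappa k\epsilon_2\le4\kappa$. So (5) gives
$$\nu_s(W(c_i))\le L^{1-q}\sum_v\nu_s\big(e^{q\langle v,c_i\rangle}\big)\le CnL^{1-q/2}=C.$$
By (19), $T=T'+O(k^2L/n)=T'+o(k\rho/\sqrt n)$. The bound on $T'$ and (20) now prove (ii). ∎

### A.4 Proof of Theorem 1

Since $\delta\ge1/n$, the conclusions of Lemmas 2 and 3 hold together with probability at least $1-\delta$. A tuple satisfying (2) meets the hypotheses of both lemmas. The left side of (6) is then at least $-C(\epsilon_P+\epsilon_D)$, and the right side is at most $C(\epsilon_P+\epsilon_D)$. ∎
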